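# THE EXACT ORACLE THRESHOLD OF THE SEAMLESS-$L_0$ ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dicker, Huang, and Lin (2013) proved that the seamless-$L_0$ (SELO) objective has a local minimum with the oracle property when $d/n\to0$ and the smallest signal dominates $\sigma\sqrt{d/n}$. We determine when the global minimum has this property. For every design with bounded sparse eigenvalues and every coefficient vector, the answer is given by two deterministic numbers, a critical penalty $\lambda_*$ and a critical noise level $\sigma_*$. Below both, every global minimum has the oracle property. Above either, the true model is selected with vanishing probability. The constants are exact for each design and signal. The result allows $d\gg n$, does not require a sparse Gram matrix or a random support, and holds for errors with $2+\delta$ moments under a Lindeberg-type condition. The same threshold governs BIC.

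*Key words and phrases:* BIC, oracle property, penalized least squares, phase transition, universality.

## 1 Introduction

The SELO penalty of Dicker, Huang, and Lin (2013), hereafter DHL, is a continuous substitute for the $L_0$ penalty. Their main theorem gives the oracle property (Fan and Li (2001)) for some local minimum of the SELO objective. It does not identify that minimum, it excludes $d>n$, and it requires signals of larger order than $\sigma\sqrt{d/n}$.

For global $L_0$-type estimators, signals of order $\sigma\sqrt{\log(d)/n}$ are known to suffice under light tails (Zhang and Zhang (2012); Shen et al. (2013)). Conditions adapted to the design were developed by Guo, Zhu, and Fan (2020), Roy, Tewari, and Zhu (2023), Rognon-Vael, Rossell, and Zwiernik (2025), and Zhang, Liu, and Yang (2026). Several of these papers allow ill-conditioned designs, but their necessary and sufficient conditions agree at best up to constant factors. Kim, Kwon, and Choi (2012) and Wu and Wu (2016) gave sufficient conditions under finite moments.

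Exact constants are known for orthogonal designs (Butucea et al. (2018)) and independent Gaussian designs (Ndaoud and Tsybakov (2020); Roy, Tewari, and Zhu (2022)). The closest work on correlated designs assumes rare, randomly placed signals and a sparse Gram matrix. In that setting, Ji and Jin (2012) showed that $L_0$ penalization can be suboptimal, Jin, Zhang, and Zhang (2014) found the minimax Hamming rate, and Ke and Wang (2022) computed phase diagrams for $2\times2$ block designs.

Here we find the exact threshold of SELO and BIC for an arbitrary fixed signal and an arbitrary well-conditioned design. To our knowledge this is new even for the $L_0$ penalty with Gaussian errors. The difficulty is that many weak correlations can act together, so the best competitor of the true model may differ from it in many coordinates. We show that such a competitor gains essentially nothing from the noise, beyond what its small connected pieces gain separately. Selection therefore fails for one of two reasons: it already fails without noise, or noise overturns a small connected set of coordinates.

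## 2 Variable selection and estimation with the seamless-$L_0$ penalty

### 2.1 Linear models and penalized least squares

Let $y=X\beta^*+\epsilon$, where $X$ is a fixed $n\times d$ matrix with columns $X_j$ and the $\epsilon_i$ are iid with mean 0 and variance $\sigma^2$. All of these may vary with $n$. Write
$$A=\{j;\ \beta_j^*\ne0\},\qquad d_0=|A|\ge1,\qquad \rho=\min_{j\in A}|\beta^*_j|,\qquad \Sigma=n^{-1}X^TX.$$
For a model $S$, let $P_S$ be the projection onto the span of $X_S$, let $\beta^S$ be the least squares estimator supported on $S$, and let $\mathrm{RSS}_S=\|(I-P_S)y\|^2$.

A *SELO estimator* is any global minimizer of
$$\frac1{2n}\|y-X\beta\|^2+\frac{\lambda}{\log 2}\sum_{j=1}^d\log\left(\frac{|\beta_j|}{|\beta_j|+\tau}+1\right)\tag{SELO}$$
over vectors with at most $m$ nonzero entries. The choice $m=d$ imposes no constraint. We put $t=\sqrt{2n\lambda}/\sigma$.

### 2.2 A critical penalty and a critical noise level

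The critical penalty is the value at which a smaller model overtakes $A$ in the noiseless $L_0$ problem:
$$\lambda_*=\min_{|S|<d_0}\frac{\|(I-P_S)X\beta^*\|^2}{2n(d_0-|S|)}.\tag{1}$$

To define the critical noise level, sweep $\Sigma$ on $A$:
$$M=\begin{pmatrix}-\Sigma_{A,A}^{-1}&\Sigma_{A,A}^{-1}\Sigma_{A,A^c}\\ \Sigma_{A^c,A}\Sigma_{A,A}^{-1}&\Sigma_{A^c,A^c}-\Sigma_{A^c,A}\Sigma_{A,A}^{-1}\Sigma_{A,A^c}\end{pmatrix}.$$
Call $j\ne l$ *adjacent* if $|M_{jl}|>1/\log d$. This adapts the graph of strong dependence of Jin, Zhang, and Zhang (2014), who threshold $\Sigma$ itself.

Each nonempty $J\subseteq\{1,\dots,d\}$ determines a competing model $S=A\triangle J$, the symmetric difference of $A$ and $J$. Let $D_J$ be the Euclidean distance from $X\beta^*$ to the set of responses at which $S$ does at least as well as $A$,
$$\{y\in\mathbb R^n;\ \|(I-P_S)y\|^2+2n\lambda|S|\le\|(I-P_A)y\|^2+2n\lambda d_0\}.$$
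For $\lambda<\lambda_*$, define $\sigma_*$ as the unique positive solution of
$$\sum_{J\text{ connected},\ 1\le|J|\le m}\exp\left(-\frac{D_J^2}{2\sigma_*^2}\right)=1.\tag{2}$$
These distances are positive by Lemma 1 in the Appendix. Neither $\lambda_*$ nor $\sigma_*$ depends on the error distribution.

### 2.3 Theoretical properties of the SELO estimator

Let $z_j=(z_{1j},\dots,z_{nj})^T$ be the unit vector proportional to $(I-P_{A\setminus\{j\}})X_j$, and let $\nu_i=\max_j|z_{ij}|$. We use the following conditions.

(A′) $n,d\to\infty$, $m\le d$, and either $m=d$ or $m-d_0\to\infty$.

(C′) There are constants $0<r_0\le R_0<\infty$ such that the eigenvalues of $\Sigma_{S,S}$ lie in $[r_0,R_0]$ whenever $|S|\le m\log^3d$.

(D′) $\log d=O(t^2)$ and $\tau\sqrt{nd_0}/\sigma\to0$.

(E′) $n^{-1}\max_i\sum_{j\in A}x_{ij}^2\to0$.

(F′) Either the errors are Gaussian, or $E|\epsilon_i/\sigma|^{2+\delta}=O(1)$ for a fixed $\delta>0$ and
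$$\sum_iP(\nu_i|\epsilon_i|>x\sigma t)\to0\ \text{ for each }x>0,\qquad \sum_{i,j}|z_{ij}|^p=O(t^p)\ \text{ for some fixed }p\ge2.\tag{3}$$

Conditions (C′) and (E′) follow from (C) and (E) of DHL. Requirement (3) limits the influence of single observations. Suppose, for example, that the covariates are bounded, $d$ grows at most polynomially in $n$, and $d_0\le n^{\delta/(2+\delta)}$. Then (C′) gives $\max_i\nu_i=O(\sqrt{d_0/n})=O(n^{-1/(2+\delta)})$. Thus (3) follows from Markov's inequality and the bound $\sum_{i,j}|z_{ij}|^p\le d\max_i\nu_i^{p-2}$. All proofs are in the Appendix.

**Theorem 1.** *Suppose that (A′), (C′), (D′), and (F′) hold, and fix $\eta\in(0,1)$.*

*(a) Suppose that $\lambda\le(1-\eta)\lambda_*$ and $\sigma\le(1-\eta)\sigma_*$.*

*(i) [Model selection consistency] With probability tending to one, every SELO estimator $\hat\beta$ has support $A$ and satisfies $\|\hat\beta-\beta^A\|=o(\sigma/\sqrt n)$.*

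*(ii) [Asymptotic normality and efficiency] If (E′) also holds, $B_n$ has a fixed number of rows, and $B_nB_n^T\to V$, then*
$$\sqrt nB_n(\Sigma_{A,A}/\sigma^2)^{1/2}(\hat\beta_A-\beta^*_A)\to N(0,V)$$
*in distribution.*

*(b) [Sharpness] Suppose that $\lambda\ge(1+\eta)\lambda_*$, or that $\lambda\le(1-\eta)\lambda_*$ and $\sigma\ge(1+\eta)\sigma_*$. Then, with probability tending to one, no SELO estimator has support $A$.*

*Remark 1.* We have $r_0\rho^2/2\le\lambda_*\le R_0\rho^2/2$. Lemma 1 gives $\sigma_*^2\ge cn\lambda/\log d$ when $\lambda\le\lambda_*/2$. Hence a signal $\rho\ge C\sigma\sqrt{\log(d)/n}$ suffices under the conditions of the theorem, for suitable $\lambda$.

*Remark 2.* Theorem 1 applies to every model sequence covered by Theorem 1 of DHL in which $d\to\infty$ and $d_0\ge1$. Take $m=d$. Their condition (B) allows a choice of $\lambda$ with $d\sigma^2/n\ll\lambda\ll\rho^2$. Then (3) holds with $p=2$, because $\sum_i\nu_i^2\le\sum_{i,j}z_{ij}^2=d=o(t^2)$. Their range of $\tau$ satisfies (D′), and Remark 1 verifies the inequalities in (a).

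*Remark 3.* The theorem also holds for the $L_0$ penalty. The proof is the same, with Lemma 5 omitted.

## 3 Tuning parameter selection

For $\beta$ with support $S$, DHL use the criterion
$$\mathrm{BIC}_{k_n}(\beta)=\log\left(\frac{\|y-X\beta\|^2}{n-|S|}\right)+\frac{k_n}{n}|S|.$$
It does not involve $\sigma$, yet it has the same threshold.

**Theorem 2.** *Let $\lambda=\sigma^2k_n/(2n)$, so that $t^2=k_n$. Suppose that (A′), (C′), (D′), and (F′) hold, that $d_0k_n=o(n)$, and that $\min\{mk_n,d\}=o(n)$. The following hold with probability tending to one.*

*(a) [Consistency] Under the inequalities of Theorem 1(a), every SELO estimator has smaller $\mathrm{BIC}_{k_n}$ than every vector with support $S\neq A$, $|S|\le m$.*

*(b) [Sharpness] Under the inequalities of Theorem 1(b), there is a model $S\ne A$, $|S|\le m$, such that $\beta^S$ has smaller $\mathrm{BIC}_{k_n}$ than every vector with support $A$.*

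*Remark 1.* By (a), minimizing BIC over any collection of fits of size at most $m$ that includes this SELO estimator selects $A$. Under $2+\delta$ moments, Theorem 2(a) of DHL requires $k_n\gtrsim n^{2/(2+\delta)}$. Under (3), $k_n$ can be of order $\log d$.

## 4 Examples

We assume the conditions of Theorem 1 throughout.

### 4.1 Few signals and an arbitrary design

Let $\log d_0=o(\log d)$ and $\lambda\le(1-\eta)\lambda_*$. A set $J$ disjoint from $A$ has $D_J^2=2n\lambda|J|$. By Lemma 1, at most $d_0(\log d)^{3k}$ connected sets of size $k$ meet $A$, and each has $D_J^2\ge cn\lambda k$. The null singletons therefore dominate (2), and $\sigma_*^2\sim n\lambda/\log d$. Up to factors $1+o(1)$, the oracle property holds precisely when
$$\sigma^2\log(d)/n<\lambda<\lambda_*.$$

### 4.2 Strong local correlation

Let $d_0=\lfloor d^\alpha\rfloor$, where $0<\alpha<1$. Let every signal equal $\mu\sigma\sqrt{2\log(d)/n}$, and let $t=u\sqrt{2\log d}$. Suppose that $\Sigma$ consists of $2\times2$ correlation blocks with correlation $\omega\in(0,1)$, each containing at most one signal.

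Then $\lambda_*=\rho^2/2$. In units of $\sigma\sqrt{2\log d}$, the distance $D_J$ equals $u\sqrt{|J|}$ for adding null predictors, $\mu-u$ for dropping a signal, and $\mu\sqrt{(1-\omega)/2}$ for exchanging a signal with its partner. Apart from boundary cases, the oracle region is
$$u>1,\qquad \mu>u+\sqrt\alpha,\qquad \mu>\sqrt{2\alpha/(1-\omega)}.$$

### 4.3 Weak collective correlation

Keep this scaling, but let $\Sigma_{A,A}=I-\omega d_0^{-1}\mathbf 1\mathbf 1^T$, with $\Sigma$ equal to the identity elsewhere. The graph eventually has no edges, but $\lambda_*=(1-\omega)\rho^2/2$. The oracle region becomes
$$u>1,\qquad \mu>u+\sqrt\alpha,\qquad \mu>u/\sqrt{1-\omega}.$$
The last two designs have the same smallest eigenvalue and different thresholds. They also show that both (1) and (2) are needed.

## 5 Discussion

*Computation.* The results concern global minima. We do not claim that coordinate descent finds them.

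*Heavy tails.* Condition (3) cannot simply be dropped. If $X=\sqrt nI$ and the errors have Student's distribution, the largest error is of polynomial order. False selections then occur for $d_0\le d/2$ and every $t^2=O(\log d)$.

*Remaining cases.* We do not treat the boundary cases $\lambda\sim\lambda_*$ and $\sigma\sim\sigma_*$, or designs whose sparse condition number diverges.

## Appendix

Lemma 1 collects deterministic facts, and Lemmas 2 and 3 control the noise on small sets. Lemma 4 is the main step in separating those sets from the rest of a competing model. Lemma 5 passes from $L_0$ to SELO.

We divide $y$, $D_J$, and $\sigma_*$ by $\sigma$, divide $X$ by $\sqrt n$, and multiply $\beta$ and $\tau$ by $\sqrt n/\sigma$. Then $\sigma=1$, $\Sigma=X^TX$, and $\zeta:=\tau\sqrt{d_0}\to0$. Let $t_*=t\sqrt{\lambda_*/\lambda}$, $\kappa=R_0/r_0$, $\ell=\log d$, and $\|x\|_Z=\max_j|z_j^Tx|$. Throughout, $n$ is large, $c$ and $C$ denote positive constants independent of $n$, and "whp" means with probability tending to one.

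Given $J$, write $S=A\triangle J$, $a=|J\cap A|$, $b=|J\setminus A|$, and $k=|J|$. Let
$$f_J=(I-P_S)X\beta^*,\quad Q_J=P_{A\cup S}-P_S,\quad \Pi_J=P_{A\cup S}-P_A,\quad H_J=P_{A\cup S}-P_{A\cap S}.$$
At $y=X\beta^*+x$, the difference $\mathrm{RSS}_S-\mathrm{RSS}_A+t^2(b-a)$ equals
$$G_J(x)=\|f_J+Q_Jx\|^2-\|\Pi_Jx\|^2+t^2(b-a).\tag{4}$$
The range of $H_J$ is spanned by $\{z_j;\ j\in J\}$. It contains $f_J$ and the ranges of $Q_J$ and $\Pi_J$. Thus $G_J(x)=G_J(H_Jx)$, and $D_J=\min\{\|x\|;\ G_J(x)\le0\}$.

**Lemma 1.** *Let $1\le|J|\le2m$.*

*(i) The Gram matrix of $\{z_j;\ j\in J\}$ has eigenvalues in $[1/\kappa,\kappa]$. Hence $\|H_Jx\|^2\le\kappa\sum_{j\in J}(z_j^Tx)^2$.*

*(ii) We have $\|M_{J,J}^{-1}\|\le C$ and*
$$G_J(x)=-u_J^TM_{J,J}^{-1}u_J+t^2(b-a),\tag{5}$$
*where $u_j=\beta_j^*+c_jz_j^Tx$ and the numbers $c_j\in(0,C]$ do not depend on $J$.*

*(iii) We have $\|M_{I,I}\|\le C$ for $|I|\le m\ell^3/2$. Each vertex has at most $C\ell^2$ neighbors and lies in at most $\ell^{3k}$ connected sets of size $k$.*

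*(iv) If $G_J(x)\ge0$ and $0\le h\le t\sqrt k$, there is a vector $w$ in the range of $H_J$ with $\|w\|\le h$ and $G_J(x+w)\le G_J(x)-h^2/\kappa$.*

*(v) If $\lambda\le(1-\eta)\lambda_*$, there are constants $\gamma,c_1\in(0,1)$ such that*
$$G_J(x)\ge\gamma(t^2k+\|\beta^*_J\|^2)-(3/\eta)\|H_Jx\|^2,\qquad D_J\ge c_1t\sqrt k.\tag{6}$$

*Proof.* (i) The Gram matrix is block diagonal. Its blocks are $-M_{J\cap A,J\cap A}$ and $M_{J\setminus A,J\setminus A}$, each rescaled to have unit diagonal. Before rescaling, their eigenvalues lie in $[1/R_0,1/r_0]$ and $[r_0,R_0]$, respectively.

(ii) Let $E$ be diagonal with entries $-1$ on $A$ and $1$ elsewhere. The cross terms in $v^TE_{J,J}M_{J,J}v$ cancel, so this form is at least $\min\{1/R_0,r_0\}\|v\|^2$. This bounds the inverse.

Take $u_A=\beta^A_A$ and $u_{A^c}=X_{A^c}^T(I-P_A)y$, which have the stated form. Put $U=J\cap A$ and $B=J\setminus A$. Adding $B$ to the model lowers the RSS by $u_B^TM_{B,B}^{-1}u_B$. The coefficients on $U$ become $u'=u_U-M_{U,B}M_{B,B}^{-1}u_B$, and the corresponding block of the inverse Gram matrix becomes $\Omega=-M_{U,U}+M_{U,B}M_{B,B}^{-1}M_{B,U}$. Dropping $U$ then raises the RSS by $u'^T\Omega^{-1}u'$. Block inversion of $M_{J,J}$ gives (5).

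(iii) The norm bound follows from (C′) applied to $A\cup I$. Applying it to a vertex and $\lfloor C^2\ell^2\rfloor+1$ neighbors gives a contradiction, which bounds the degree. In a graph of maximum degree $\Delta\ge1$, at most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex.

(iv) If $j\in J\setminus A$, then $s\mapsto G_J(x+sz_j)$ is quadratic with leading coefficient
$$-\|P_Sz_j\|^2\le-(X_j^Tz_j)^2/\|X_j\|^2\le-1/\kappa.$$
One of $w=\pm hz_j$ works. If $J\subseteq A$, then $G_J(x)=\|f_J+H_Jx\|^2-t^2k$, and we shorten $f_J+H_Jx$ by $h$.

(v) By (1), (C′), and $t_*^2\le R_0\min_{j\in A}|\beta_j^*|^2$,
$$\|f_J\|^2\ge t_*^2(a-b)_+,\qquad \|f_J\|^2\ge r_0\|\beta_J^*\|^2\ge t_*^2a/\kappa.\tag{7}$$
Also $\|f_J+Q_Jx\|^2\ge(1-\eta/2)\|f_J\|^2-(2/\eta)\|H_Jx\|^2$. Since $t^2\le(1-\eta)t_*^2$, (4) gives
$$G_J(x)\ge t^2(b-a)_++(\eta/2)\|f_J\|^2-(3/\eta)\|H_Jx\|^2.$$
Now use (7) and $k\le2a+(b-a)_+$. □

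**Lemma 2.** *We have $\|\epsilon\|_Z\le Ct$ whp. For each $\eta_1\in(0,1)$, there is a decomposition $\epsilon=\epsilon'+\xi$ with $\|\xi\|_Z\le\eta_1t$ whp. The $\epsilon_i'$ are iid and centered, have standard deviation $v\in[1-\eta_1,1]$, and are either standard normal or bounded by a constant depending on $\eta_1$.*

*Proof.* For Gaussian errors, take $\xi=0$ and use a union bound. Otherwise let $q=2+\delta$. We claim that if the $\xi_i$ are iid and centered, with $|\xi_i|\le|\epsilon_i|+1$ and $E\xi_i^2\le v_0^2$, then for each fixed $x>0$,
$$P(\|\xi\|_Z>xt+1)\le6d\exp\{-x^2t^2/(4v_0^2)\}+o(1).\tag{8}$$
The argument is that of Fuk and Nagaev (1971), with one truncation for all columns.

Let $N=p/\delta$, $h=xt/(4N)$, and $\bar\xi_i=\xi_iI\{\nu_i|\xi_i|\le h/2\}$. By (3), $\bar\xi=\xi$ whp. By Cauchy–Schwarz,
$$\|E\bar\xi\|_Z\le v_0\Big\{\sum_iP(\nu_i|\xi_i|>h/2)\Big\}^{1/2}\to0.$$
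Fix $j$, and put $w_j=\max_i|z_{ij}|$ and $Y_i=z_{ij}(\bar\xi_i-E\bar\xi_i)$. Then $|Y_i|\le h$, $\sum_iEY_i^2\le v_0^2$, and $\sum_iE|Y_i|^q\le Cw_j^\delta$. The inequality $e^u\le1+u+u^2+|u|^qe^{|u|}$ gives, for $s>0$,
$$\log Ee^{s\sum_iY_i}\le s^2v_0^2+\chi_je^{2sh},\qquad \chi_j=Cw_j^\delta/h^q<1.$$
Take $s=\min\{xt/(2v_0^2),\ \log(1/\chi_j)/(2h)\}$. Then
$$P\Big(\sum_iY_i\ge xt\Big)\le e^{1-sxt/2}\le e\big[\exp\{-x^2t^2/(4v_0^2)\}+\chi_j^N\big].$$
The lower tail obeys the same bound. By (3), $\sum_j\chi_j^N=O(t^{p-qN})\to0$, which proves (8).

Apply (8) to $\epsilon$, and then to the centered version $\xi_i$ of $\epsilon_iI\{|\epsilon_i|>L\}$. The latter has variance at most $CL^{-\delta}$. Since $\ell=O(t^2)$, a large constant $L$ gives the result. □

**Lemma 3.** *Fix $k_0$, and let $\mathcal J$ be a deterministic family of connected sets of size at most $k_0$.*

*(i) If $s_J\ge0$ and $\sum_{J\in\mathcal J}e^{-s_J^2/2}\le2$, then $\max_{J\in\mathcal J}(\|H_J\epsilon\|-s_J)\le o_P(t)$.*

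*(ii) Suppose that $s\asymp t$ and that $\mathcal J$ consists of $\lceil e^{s^2/2}\rceil$ disjoint sets with no edges between them. If $e_J$ is a unit vector in the range of $H_J$, then $\max_{J\in\mathcal J}e_J^T\epsilon\ge s-o_P(t)$.*

*Proof.* By Lemma 2, it suffices to prove both claims for $\epsilon'$ with errors $C\eta_1t+o_P(t)$, where $C$ does not depend on $\eta_1$.

In the non-Gaussian case, (3) shows that $O(t^{3p})$ indices have $w_j>t^{-2}$. They lie in $t^{O(1)}$ members of $\mathcal J$. By Hoeffding's inequality, these members satisfy $\max\|H_J\epsilon'\|=O_P(\sqrt{\log t})$, and we discard them.

For each remaining $J$, every unit vector $e$ in the range of $H_J$ has $\|e\|_\infty=O(t^{-2})$. Any unit vector with this property satisfies $\log E\exp(\theta e^T\epsilon')=v^2\theta^2/2+o(t^2)$ for $\theta=O(t)$. The Gärtner–Ellis theorem (Dembo and Zeitouni (1998)), applied along subsequences, then gives
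$$P(e^T\epsilon'\ge x)=\exp\{-x^2/(2v^2)+o(t^2)\},\tag{9}$$
uniformly over these $e$ and over $ct\le x\le Ct$. For Gaussian errors, (9) holds for all unit vectors.

(i) By Lemmas 1(i) and 2, only sets with $s_J\le Ct$ matter. For each, choose a net of unit vectors in the range of $H_J$, of bounded size, such that $\|H_Jx\|\le(1+\eta_1)\max_ee^Tx$. Apply (9) with $x=s_J+\eta_1t$. The probabilities sum to at most $\exp\{-\eta_1^2t^2/2+o(t^2)\}$.

(ii) Let $N$ count the sets with $e_J^T\epsilon'\ge vs$. By (9), $EN=e^{o(t^2)}$. The proof of Lemma 1(i) shows that $|z_j^Tz_l|\le C|M_{jl}|$, so $e_J^Te_{J'}=O(1/\ell)$ for $J\ne J'$. Applying (9) to the normalized sum $e_J+e_{J'}$ bounds the probability that both sets are counted by $e^{-s^2+o(t^2)}$. Hence
$$P(N>0)\ge(EN)^2/EN^2\ge e^{-o(t^2)}.$$
The variable $Y=\max_Je_J^T\epsilon'$ is a convex 1-Lipschitz function of independent bounded or Gaussian variables. It therefore satisfies $P(|Y-\operatorname{med}Y|>x)\le4e^{-cx^2}$ (Ledoux (2001)). It follows that $\operatorname{med}Y\ge vs-o(t)$, and so $Y\ge vs-o_P(t)$. □

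Let $W$ be obtained from $M$ by setting to zero the diagonal and all entries larger than $1/\ell$ in absolute value. The next lemma shows that these weak interactions cannot be concentrated near a sparse random set. Its proof combines Maurey's sampling method (Pisier (1981)) with a union bound over containers, in the manner of Kleitman and Winston (1982).

**Lemma 4.** *Let $T$ be a random set with $P(I\subseteq T)\le d^{-c_2|I|}$ for $|I|\le2m$, where $c_2>0$ is fixed. Fix $k_0$ and $\eta_2\in(0,1)$. Given $J$, let $J_1$ be the union of those connected components of $J$ that meet $T$ and have size at most $k_0$. Then whp, for every $J$ with $k=|J|\le2m$ and every $v$ supported on $J$ with $\|v\|^2\le k$,*
$$|\{j\in J_1;\ |(Wv)_j|>\eta_2\}|\le\eta_2k.$$

*Proof.* Let $B=\{j\in J;\ |(Wv)_j|>\eta_2\}$. Since $|(Wv)_j|\le k/\ell$, we may assume that $k>\eta_2\ell$. We first cover most of $B$ by a set from a small deterministic family.

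Put $\theta=\ell^{-1/2}$. Form $J'$ by keeping each $l\in J$ independently with probability $\pi_l=\min\{1,\theta(1+v_l^2)\}$, and let $\tilde v_l=v_lI\{l\in J'\}/\pi_l$. Then $E|J'|\le2\theta k$ and $\|\tilde v\|^2\le k\ell$. For $j\in B$ there are two cases.

If $\sum_{l\in J}W_{jl}^2\ge\theta^2$, then $Y_j=\sum_{l\in J'}W_{jl}^2$ has mean at least $\theta^3$ and variance at most $\theta^4EY_j$. Thus $P(Y_j<\theta^3/2)\le4\theta$.

Otherwise, $(W\tilde v)_j$ has mean $(Wv)_j$ and variance at most $\theta^{-1}\sum_{l\in J}W_{jl}^2\le\theta$. Thus $P\{|(W\tilde v)_j|\le\eta_2/2\}\le4\theta/\eta_2^2$.

Round $\tilde v$ toward zero to $v'\in d^{-1}\mathbb Z^d$. This changes each $(W\tilde v)_j$ by at most $1/\ell$. By Markov's inequality, some realization has $|J'|\le6\theta k$ and leaves at most $12\theta k/\eta_2^2$ elements of $B$ outside
$$K=\Big\{j;\ \sum_{l\in J'}W_{jl}^2\ge\theta^3/2\Big\}\cup\{j;\ |(Wv')_j|>\eta_2/3\}.$$
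The set $K$ depends only on $(J',v')$. Since $|v_l'|\le d$, at most $d^{24\theta k}$ such pairs arise for each $k$.

Next we bound $|K|$. For any $I$ with $|I|\le m\ell^3/4$, Lemma 1(iii) gives
$$\sum_{j\in I}\sum_{l\in J'}W_{jl}^2\le C|J'|,\qquad \sum_{j\in I}(Mv')_j^2\le Ck\ell.$$
Since $k\ell=o(m\ell^3)$, the first part of $K$ and the set $\{j;\ |(Mv')_j|>\eta_2/3\}$ each have $O(k\ell)$ elements. Moreover, $(Wv')_j=(Mv')_j$ outside $J'$ and its neighbors. Hence $|K|=O(k\ell^2)$, and the set $K^+$ of vertices within distance $k_0$ of $K$ has at most $k\ell^{3k_0+3}$ elements.

Let $N=\lceil\eta_2k/(2k_0)\rceil$. For each such $K$,
$$P(|K^+\cap T|\ge N)\le(e|K^+|/N)^Nd^{-c_2N}\le d^{-c_2\eta_2k/(4k_0)}.$$
Because $\theta\to0$, the sum of these bounds over all $K$ and $k$ tends to zero.

Suppose that none of these events occurs. Each component in $J_1$ that meets $K$ contains a point of $K^+\cap T$. Therefore $|J_1\cap K|\le k_0(N-1)\le\eta_2k/2$. Since $|B\setminus K|=o(k)$, the lemma follows. □

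**Lemma 5.** *Fix $c>0$, and suppose that $\|\epsilon\|_Z\le Ct$. Let $J$ range over the nonempty sets with $|A\triangle J|\le m$.*

*(i) If $G_J(\epsilon)\ge ct^2|J|$ for all $J$, then every SELO estimator has support $A$ and $\|X(\hat\beta-\beta^A)\|=O(\zeta)$.*

*(ii) If $G_J(\epsilon)\le-ct^2|J|$ for some $J$, then no SELO estimator has support $A$.*

*Proof.* The rescaled objective is $\|y-X\beta\|^2+\sum_jg(|\beta_j|)$, where $g(x)=t^2\log_2\{(2x+\tau)/(x+\tau)\}$. Direct calculation shows that $0\le t^2-g(x)\le t^2\tau/x$, that $0\le g'(x)\le t^2\tau/x^2$, and that $-g''$ is positive and decreasing.

Let $\hat\beta$ be a minimizer with support $S$, and let $x=|\hat\beta_j|>0$. Stationarity in coordinate $j$, together with comparison to $\beta_j=0$, gives $g(x)-xg'(x)\le R_0x^2$. The ratio
$$\{g(x)-xg'(x)\}/x^2=-\int_0^1ug''(ux)\,du$$
is decreasing, and it exceeds $R_0$ at $x_0=t/\sqrt{2R_0}$. Thus every nonzero coefficient exceeds $x_0$ in absolute value.

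The function $\psi(x)=t^2-g(\max\{|x|,x_0\})$ takes values in $[0,C\tau t]$ and is $C\tau$-Lipschitz. We have $g(|x|)\le t^2-\psi(x)$, with equality for $|x|\ge x_0$. Suppose that $|S'|\le m$ and that one of $S,S'$ equals $A$. With $k=|S\triangle S'|$, comparing $\hat\beta$ to $\beta^{S'}$ gives
$$\|y-X\hat\beta\|^2-\mathrm{RSS}_{S'}+t^2(|S|-|S'|)\le C\zeta\{tk+\|X(\hat\beta-\beta^{S'})\|\}.\tag{10}$$
For any $\beta$ supported on $A\triangle J$, expanding the square around $\beta^A$ gives
$$\|X(\beta-\beta^A)\|^2\le2(\|y-X\beta\|^2-\mathrm{RSS}_A)+4\|\Pi_J\epsilon\|^2.\tag{11}$$
The last term is at most $Ct^2|J|$.

Take $S'=A$. Then (10) and (11) give $\|X(\hat\beta-\beta^A)\|\le C(t\sqrt k+\zeta)$. If $S\ne A$, (10) now gives $G_{S\triangle A}(\epsilon)\le C\zeta tk$, which is impossible in case (i). This proves (i).

In case (ii), suppose that $S=A$, so that $\|X(\hat\beta-\beta^A)\|\le C\zeta$. Take $S'=A\triangle J$. By (11), $\|X(\beta^{S'}-\beta^A)\|\le Ct\sqrt k$. Then (10) gives $-G_J(\epsilon)\le C\zeta tk$, a contradiction. □

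*Proof of Theorem 1(a).* By Lemmas 2 and 5, part (i) follows once we show that, for some $c>0$, whp
$$G_J(\epsilon)\ge ct^2|J|\quad\text{for all }|J|\le2m.\tag{12}$$

*Step 1: small connected sets.* Fix any $k_0$. Since $1/\sigma_*\le1-\eta$, Lemma 3(i) applies with $s_J=(1-\eta)D_J$. Put $h=\eta c_1t\sqrt{|J|}/2$. By (6), whp every connected $J$ with $|J|\le k_0$ satisfies $\|H_J\epsilon\|+h<D_J$. The function $G_J$ is positive on the open ball of radius $D_J$, so Lemma 1(iv) gives $G_J(\epsilon)\ge h^2/\kappa$. Thus whp
$$G_J(\epsilon)\ge\gamma_1t^2|J|\quad\text{for all connected }J\text{ with }|J|\le k_0,\tag{13}$$
where $\gamma_1=\min\{\gamma,\eta^2c_1^2/(4\kappa)\}$ does not depend on $k_0$.

*Step 2: coordinates with large noise.* Fix $\eta_1\in(0,1)$, take $\epsilon'$ from Lemma 2, and let $T=\{j;\ |z_j^T\epsilon'|>\eta_1t\}$. Whp $|z_j^T\epsilon|\le2\eta_1t$ for all $j\notin T$. For $|I|\le2m$, apply the subgaussian tail bound to the $2^{|I|}$ sums $\sum_{j\in I}\pm z_j^T\epsilon'$. By Lemma 1(i) and (D′),
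$$P(I\subseteq T)\le d^{-c_2|I|},$$
where $c_2>0$ depends on $\eta_1$. Choose $k_0\ge4/(c_2\eta_1)$. Then $\sum_{k>k_0}d\,\ell^{3k}2^kd^{-c_2\eta_1k}\to0$, so whp
$$|I\cap T|\le\eta_1|I|\quad\text{for all connected }I\text{ with }k_0<|I|\le2m.\tag{14}$$

*Step 3: splitting a general set.* Fix $\eta_2\in(0,1)$, and work on the events of Lemma 2, Lemma 4, (13), and (14). In this step and the next, $C$ does not depend on $\eta_1$, $\eta_2$, or $k_0$.

Take $J$ with $k=|J|\le2m$. We may assume that $G_J(\epsilon)\le t^2k$. Then (6) gives $\|\beta_J^*\|^2\le Ct^2k$, and hence $\|u_J\|^2\le Ct^2k$.

Define $J_1$ as in Lemma 4. Let $N$ be the $J_1\times J$ matrix with entries $M_{jl}$ when $j$ and $l$ lie in different components of $J$, and zero otherwise. Then $\|N\|\le2\|M_{J,J}\|\le C$. Different components have no edges between them, so $\|N-W_{J_1,J}\|\le k_0/\ell$. For $\|v\|^2\le k$, Lemma 4 and Cauchy–Schwarz give
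$$\|Nv\|_1\le\eta_2k+C\sqrt{\eta_2}\,k+k_0k/\ell\le C\sqrt{\eta_2}\,k.$$
By duality, $\|N^T\|_{\infty\to2}\le C\sqrt{\eta_2k}$.

We turn this into an operator norm bound by deleting a few rows, as in Bourgain and Tzafriri (1987). The Grothendieck–Pietsch factorization (see Tropp (2009)) states that, for every real matrix $B$, there is a probability vector $(\pi_j)$ such that
$$\|Bx\|^2\le2\|B\|_{\infty\to2}^2\sum_j\pi_jx_j^2\quad\text{for all }x.$$
Apply it to $B=N^T$. At most $\sqrt{\eta_2}\,k$ indices have $\pi_j>1/(\sqrt{\eta_2}\,k)$. Delete their components from $J_1$, call the remainder $J_2$, and let $I_0=J\setminus J_2$. If $J_1$ is empty, take $I_0=J$. Using (14) for the large components, we obtain
$$\|N_{J_2,J}\|\le C\eta_2^{1/4},\qquad |I_0\cap T|\le(\eta_1+k_0\sqrt{\eta_2})k.\tag{15}$$

*Step 4: adding the pieces.* Partition $J$ into $I_0$ and the components $I_1,I_2,\dots$ of $J_2$. Let $\tilde M$ be the corresponding block diagonal part of $M_{J,J}$. By (15), $\|M_{J,J}-\tilde M\|\le C\eta_2^{1/4}$. Both matrices have bounded inverses by Lemma 1(ii). With $G_\emptyset=0$, (5) therefore gives
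$$G_J(\epsilon)\ge\sum_{i\ge0}G_{I_i}(\epsilon)-C\eta_2^{1/4}t^2k.$$
The terms with $i\ge1$ are covered by (13). For the remaining term, (6) and (15) give
$$G_{I_0}(\epsilon)\ge\gamma t^2|I_0|-C\sum_{j\in I_0}(z_j^T\epsilon)^2\ge\gamma t^2|I_0|-C(\eta_1+k_0\sqrt{\eta_2})t^2k.$$
Consequently,
$$G_J(\epsilon)\ge\big\{\gamma_1-C(\eta_1+k_0\sqrt{\eta_2}+\eta_2^{1/4})\big\}t^2k.$$
Choose $\eta_1$ small, then $k_0$ as in Step 2, and then $\eta_2$ small. This proves (12) and part (i).

By part (i), the statistic in (ii) equals $\sum_ib_i\epsilon_i+o_P(1)$, where $b_i$ is the $i$th column of $B_n(X_A^TX_A)^{-1/2}X_A^T$. We have $\sum_ib_ib_i^T\to V$, and (C′) and (E′) give $\max_i\|b_i\|\to0$. Hence $\sum_i\|b_i\|^{2+\delta}\to0$, and Lyapunov's theorem applies. □

*Proof of Theorem 1(b).* By Lemma 5, it suffices to find, whp, a nonempty $J$ with
$$|A\triangle J|\le m\quad\text{and}\quad G_J(\epsilon)\le-ct^2|J|.\tag{16}$$

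Suppose first that $\lambda\ge(1+\eta)\lambda_*$, and let $A\triangle J$ attain (1). Then $\|f_J\|^2=t_*^2(a-b)\le t^2k$. The bounds (7) hold for every $\lambda$, and they give $a-b\ge a/\kappa\ge k/(2\kappa)$. Thus
$$G_J(0)=(t_*^2-t^2)(a-b)\le-\eta t^2k/(4\kappa).$$
Since $E\|H_J\epsilon\|^2=k$, (4) gives $G_J(\epsilon)=G_J(0)+O_P(tk)$. This proves (16).

Suppose next that $\lambda\le(1-\eta)\lambda_*$ and $1/\sigma_*\ge1+\eta$. Summing over the sets in (2), we have
$$\sum_J\exp\{-(1+\eta)^2D_J^2/2\}\ge1.$$
There are at most $d\ell^{3k}$ connected sets of size $k$, each has $D_J\ge c_1t\sqrt k$, and $\ell=O(t^2)$. So, for suitable constants $k_0$ and $C$, the sets with $|J|\le k_0$ and $D_J\le Ct$ contribute at least $1/2$.

For each such $J$, choose a zero of $G_J$ of norm $D_J$ in the range of $H_J$. Its existence and (4) show that $\|f_J\|=O(t)$. Apply Lemma 1(iv) at this point with $h=\eta c_1t/8$. We obtain $x_J$ in the range of $H_J$ with
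$$G_J(x_J)\le-h^2/\kappa,\qquad \|x_J\|\asymp t,\qquad (1+\eta/2)\|x_J\|\le(1+\eta)D_J.$$

The integer part of $\|x_J\|$ takes $O(t)$ values. Some value $s\asymp t$ is therefore shared by at least $e^{(1+\eta)s^2/2}/(Ct)$ of the sets. Each set meets or is adjacent to at most $\ell^{O(1)}$ others. A greedy choice leaves $\lceil e^{s^2/2}\rceil$ disjoint sets with no edges between them.

Apply both parts of Lemma 3 to these sets, with $s_J=s$ and $e_J=x_J/\|x_J\|$. The set maximizing $e_J^T\epsilon$ satisfies
$$\|H_J\epsilon-se_J\|^2=\|H_J\epsilon\|^2-2se_J^T\epsilon+s^2=o_P(t^2).$$
Hence $\|H_J\epsilon-x_J\|=o_P(t)$, and (4) gives $G_J(\epsilon)\le-h^2/\kappa+o_P(t^2)$. Since $|J|\le k_0$, condition (A′) gives $|A\triangle J|\le m$. This proves (16). □

*Proof of Theorem 2.* The assumptions give $m=o(n)$ and $\mathrm{RSS}_A=n\{1+o_P(1)\}$. Uniformly over $|S|\le m$, we have $n\log\{(n-d_0)/(n-|S|)\}=O(k)$.

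(a) Let $R_S=\min\{\mathrm{RSS}_S-\mathrm{RSS}_A,\ 2t^2d_0\}$. By (12), with $c\le1$, whp $R_S\ge t^2(a-b)+ct^2k$ for every $|S|\le m$. In particular, $R_S\ge-t^2m$. Also $R_S\ge-\|P_{\{1,\dots,d\}}\epsilon\|^2$, and this squared norm is $O_P(d)$. Thus $\max_S|R_S|=o_P(n)$. Uniformly over $\beta$ with support $S\ne A$,
$$n\{\mathrm{BIC}_{k_n}(\beta)-\mathrm{BIC}_{k_n}(\beta^A)\}\ge\{1+o_P(1)\}R_S+t^2(b-a)-O(k)\ge\{c-o_P(1)\}t^2k.$$
Theorem 1(a) gives $n\{\mathrm{BIC}_{k_n}(\hat\beta)-\mathrm{BIC}_{k_n}(\beta^A)\}=o_P(1)$, and (a) follows.

(b) Take $J$ from (16), and let $S=A\triangle J$. For every $\beta$ with support $A$, the inequality $\log(1+x)\le x$ gives
$$n\{\mathrm{BIC}_{k_n}(\beta^S)-\mathrm{BIC}_{k_n}(\beta)\}\le\frac{n\{t^2(a-b)-ct^2k\}}{\mathrm{RSS}_A}+t^2(b-a)+O(k).$$
The right side equals $-\{c+o_P(1)\}t^2k$. □

## REFERENCES

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137–224.

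Butucea, C., Ndaoud, M., Stepanova, N., and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer, second edition.

Dicker, L., Huang, B., and Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. *Statist. Sinica* **23**, 929–962.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **96**, 1348–1360.

Fuk, D. and Nagaev, S. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73–103.

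Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15**, 2723–2772.

Ke, Z. T. and Wang, L. (2022). A comparison of Hamming errors of representative variable selection methods. *Int. Conf. Learn. Represent.*

Kim, Y., Kwon, S., and Choi, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13**, 1037–1057.

Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41**, 167–172.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE T. Inform. Theory* **66**, 2517–2532.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5.

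Rognon-Vael, P., Rossell, D., and Zwiernik, P. (2025). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.

Roy, S., Tewari, A., and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

Roy, S., Tewari, A., and Zhu, Z. (2023). Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

Shen, X., Pan, W., Zhu, Y., and Zhou, H. (2013). On constrained and regularized high-dimensional regression. *Ann. Inst. Statist. Math.* **65**, 807–832.

Tropp, J. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *Proc. 20th ACM-SIAM Symp. Discrete Algorithms*, 978–986.

Wu, W.-B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.* **10**, 352–379.

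Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.

Zhang, Y., Liu, W., and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
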